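# Variable selection by cross-validation: sharp thresholds for the LASSO and the exponential penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalized least squares tuned by $V$-fold cross-validation is generally believed to select too many variables. We show that this holds only in part of the parameter space, and we find the boundary. For the LASSO with $p$ independent Gaussian predictors, $s$ of them relevant, there are three phases: exact recovery, a false discovery proportion tending to zero, and a false discovery proportion tending to one. Both phase boundaries are explicit, and so is the limiting probability of selecting the true model. When $n\gg s\log^2p$, the cross-validated LASSO is selection consistent if and only if $s=o\{p^{1/V}(\log p)^{-1-1/(2V)}\}$. The threshold $p^{1/V}$ persists for correlated predictors and for the exponential approximation to the $L_0$ penalty, with $s$ replaced by an effective sparsity.

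**Keywords** Penalized least squares · Cross-validation · Variable selection · False discovery proportion · Phase transition

## 1 Introduction

Penalized least squares (PLS) selects variables and estimates their coefficients in one step. The best known example is the LASSO (Tibshirani 1996). Wang et al. (2018) studied the exponential (EXP) penalty, whose shape parameter moves it continuously from the $L_1$ to the $L_0$ penalty. Like most authors, they set aside tuning criteria aimed at prediction as inconsistent for selection, and analysed a modified BIC. In practice, however, the tuning parameter is usually chosen by $V$-fold cross-validation (CV).

The evidence against CV is considerable but indirect. With a fixed number of predictors, it is inconsistent unless the training fraction tends to zero (Shao 1993). The LASSO tuned for optimal prediction is inconsistent (Leng et al. 2006; Meinshausen and Bühlmann 2006). Feng and Yu (2019) therefore obtain consistency from a modified scheme with a vanishing training fraction. For ordinary CV, Chetverikov et al. (2021) bound the size of the selected model by the true size times a power of a logarithm. Whether the cross-validated LASSO can recover the true model was left open by Homrighausen and McDonald (2014).

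We answer this question for Gaussian designs. Let $s$ be the size of the true model, and suppose that the signals are strong enough to be detected. Our findings are as follows.

* For large $n$, the cross-validated LASSO selects exactly the true model when $s$ is below $p^{1/V}$, and fails to do so above it.
* Beyond this threshold its false discovery proportion still tends to zero, provided $n$ exceeds an explicit multiple of $2s\log(p/s)$. Below that multiple the proportion tends to one.
* For EXP, the role of $s$ is played by $\sum_j e^{-2|\beta_j^*|/a}$, summed over the true model. This determines how close to $L_0$ a penalty must be for CV to be consistent.

The cause is that CV tunes for the training sample size, and the result is then used on the full sample. This mismatch has been noticed before (Feng and Yu 2019, Remark 2). When $p$ is proportional to $n$, the cross-validated penalty is studied by Miolane and Montanari (2021) and in the preprint arXiv:2612.48699. Under linear sparsity, however, no tuning parameter recovers the model (Su et al. 2017). Consistency of CV with a fixed splitting ratio is known in other problems (Yang 2007; Zou et al. 2020; Pein and Shah 2021).

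The scalar equations we use for the LASSO risk, and their optimizer, come from Donoho et al. (2011), Bayati and Montanari (2012) and Oymak et al. (2013). We need them under sublinear sparsity, for arbitrarily small penalties, and beyond first order, because the risk curve can be flat to first order. We prove this version with the comparison theorem of Thrampoulidis et al. (2015). Our analysis of the support builds on the witness construction of Wainwright (2009).

Section 2 defines the estimators. Section 3 gives the phase diagram of the LASSO, and Sect. 4 treats the EXP penalty and correlated predictors. Section 5 concludes. All proofs are in the Appendix.

## 2 Cross-validated penalized least squares

### 2.1 Linear model and EXP penalty

Let $\mathbf y=X\beta^*+\varepsilon$, where $X$ is $n\times p$ with rows $x_i^{\mathrm T}$. Write

$$A=\{j:\beta_j^*\ne0\},\quad s=|A|,\quad q=p-s,\quad \rho=\min_{j\in A}|\beta_j^*|,\quad \zeta=\operatorname{sign}(\beta_A^*),\quad L=\log p .$$

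The estimator $\hat\beta(\lambda)$ minimizes

$$Q_n(\beta)=\frac1{2n}\|\mathbf y-X\beta\|^2+\lambda\sum_{j=1}^pa\left(1-e^{-|\beta_j|/a}\right).\tag{1}$$

This is the objective of Wang et al. (2018), with their $\lambda$ replaced by $\lambda a$. The value $a=\infty$ gives the LASSO.

### 2.2 $V$-fold cross-validation

Split the sample into nonrandom folds $I_1,\dots,I_V$ of equal size. Put

$$w=V/(V-1),\qquad m=n/w,$$

so that $m$ is the training sample size. Let $\hat\beta_{-v}(\lambda)$ minimize (1) on the observations outside $I_v$, with $m$ in place of $n$. Given a grid $\Lambda$, let $\hat\lambda$ be any minimizer over $\Lambda$ of

$$\mathrm{CV}(\lambda)=\sum_{v=1}^V\sum_{i\in I_v}\{y_i-x_i^{\mathrm T}\hat\beta_{-v}(\lambda)\}^2 .$$

The selected model $\hat A$ is the support of $\hat\beta(\hat\lambda)$. This is the standard procedure, with no thresholding, refitting or one-standard-error rule. We write $\mathrm{FP}=|\hat A\setminus A|$ and $\mathrm{FDP}=\mathrm{FP}/\max(|\hat A|,1)$.

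## 3 Theoretical properties of the cross-validated LASSO

### 3.1 Regularity conditions

Limits are taken as $n,p\to\infty$. In this section $a=\infty$, and we use the following conditions.

(A) $V\ge2$ is fixed. The $x_i$ are independent $N(0,\Sigma)$. The errors are iid and independent of $X$, with mean 0, variance $\sigma^2$ and $E|\varepsilon_i/\sigma|^{2+\delta_0}\le M$ for fixed $\delta_0,M>0$.

(B) $\Lambda$ is a nonrandom set of at most $p$ positive numbers. For some $\delta_n=o(1/L)$, every fixed $C$ and all large $n$, it meets each interval $[u,e^{\delta_n}u]$ with $C^{-1}\le u/(\sigma\sqrt{L/n})\le C$.

(C) $\Sigma=I$, $n/p\to0$, $\log s/\log p\to\alpha\in(0,1)$, and $2s\log(p/s)/m\to\kappa\in[0,1)$.

(D) $\rho\ge C_0\sigma\sqrt{L/n}$, for a sufficiently large constant $C_0=C_0(\alpha,\kappa)$.

Condition (B) allows a geometric grid of $O(L^3)$ points spanning a range polynomial in $p$, so $\sigma$ need not be known. The grid may contain arbitrarily small and arbitrarily large values. In (C), $\kappa<1$ says that a training sample is large enough for $L_1$ recovery in the absence of noise. The order in (D) is the smallest at which exact recovery is possible. Bounded $s$ and $p\ll n$ are covered in Sect. 4.

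### 3.2 The selected tuning parameter

For $Z\sim N(0,1)$ and $t\ge0$, let $T(t)=P(|Z|>t)$ and $M_k(t)=E(|Z|-t)_+^k$. Define

$$D(t)=s(1+t^2)+qM_2(t).$$

Let $t_*$ be the minimizer of this strictly convex function, and put

$$\lambda_*=\frac{\sigma t_*}{\sqrt m}\left\{1-\frac{D(t_*)}m\right\}^{1/2}.$$

**Theorem 1** *Under conditions* (A)–(D), $\hat\lambda/\lambda_*=1+o_P(1/\log p)$.

The same proof shows what perfect tuning for prediction on the full sample would do.

**Proposition 1** *Under conditions* (A)–(D), *let $\lambda^{\rm opt}$ minimize $\|\hat\beta(\lambda)-\beta^*\|$ over $\Lambda$. Then $\hat\beta(\lambda^{\rm opt})$ has at least $\{2-o_P(1)\}s\log(p/s)$ false positives, so its false discovery proportion tends to one.*

### 3.3 The selected model

Cross-validation behaves differently. Define

$$\Gamma=\frac{w(1-\kappa)}{1+\kappa(1-\kappa)},\qquad z=\frac{n\lambda_*}{\{(n-s)\sigma^2+n^2\lambda_*^2s/(n-s)\}^{1/2}},\qquad \nu=qT(z).$$

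**Theorem 2** (Phase diagram) *Under conditions* (A)–(D),

$$P(\hat A=A)=e^{-\nu}+o(1),\qquad \nu=p^{\,1-(1-\alpha)\Gamma+o(1)}.\tag{2}$$

*Moreover, the following hold.*

(i) *(Exact recovery) If $\Gamma>1/(1-\alpha)$, then $P(\hat A=A)\to1$.*

(ii) *(Few false discoveries) If $1<\Gamma<1/(1-\alpha)$, then $P(A\subseteq\hat A)\to1$ and $\mathrm{FP}=p^{\,1-(1-\alpha)\Gamma+o_P(1)}$. Hence $\mathrm{FDP}\to0$ in probability.*

(iii) *(Mostly false discoveries) If $\Gamma<1$, then $(1-\kappa)(w-\kappa)<1$ and*

$$\mathrm{FP}\ge\left\{1-\sqrt{(1-\kappa)(w-\kappa)}-o_P(1)\right\}n .$$

*Hence $\mathrm{FDP}\to1$ in probability.*

**Corollary 1** *Suppose that* (A)–(D) *hold and $s\log^2p=o(n)$. Then*

$$\nu\sim w^{-1/2}(\pi/2)^{(w-1)/2}\left(s\,t_*^{2+1/V}p^{-1/V}\right)^w,\qquad t_*^2\sim2\log(p/s).$$

*In particular, $P(\hat A=A)\to1$ if and only if $s(\log p)^{1+1/(2V)}=o(p^{1/V})$.*

*Remark 1* The three factors in $\Gamma$ have simple meanings. The factor $w$ appears because a given $\lambda$ is a stricter threshold on the full sample than on a training sample. The factor $1-\kappa$ appears because the best training fit spends a fraction $\kappa$ of its degrees of freedom, which lowers the penalty it needs. The denominator is the inflation of the residual variance by shrinkage bias.

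*Remark 2* We have $\Gamma>1$ exactly when

$$\kappa<\kappa_V=\tfrac12\left\{1+w-\sqrt{(w-1)^2+4}\right\}.$$

Thus the limiting FDP drops from one to zero as $n/\{2s\log(p/s)\}$ crosses $w/\kappa_V$. Table 1 lists these constants.

**Table 1** Phase boundaries of the cross-validated LASSO

| $V$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\kappa_V$ | 0.382 | 0.219 | 0.117 | 0.054 |
| Critical $n/\{2s\log(p/s)\}$ | 5.24 | 6.84 | 10.66 | 20.57 |
| Critical $\alpha$ when $\kappa=0$ | 1/2 | 1/3 | 1/5 | 1/10 |

*Remark 3* These results agree with the over-selection seen in simulations with five or ten folds. For $p=10^4$, $s=5$ and $z=\sqrt w\,t_*$, its value for large $n$, the formula gives $\nu\approx0.7$, $16$ and $29$ for $V=2$, $5$ and $10$. The gain is large with two folds and sets in very slowly with ten.

## 4 The EXP penalty and correlated predictors

Let $a\in(0,\infty]$ be nonrandom, possibly depending on $n$. Define

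$$\omega=(\zeta_je^{-|\beta_j^*|/a})_{j\in A},\qquad s_a=\|\omega\|^2,\qquad \mu=\Sigma_{A^c,A}\Sigma_{A,A}^{-1}\omega,\qquad \theta=\limsup\|\mu\|_\infty .$$

We call $s_a$ the effective sparsity. For the LASSO, $s_a=s$, and $\theta<1$ is the irrepresentable condition of Zhao and Yu (2006). Conditions (C) and (D) are replaced by the following.

(C′) $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[c_1,C_1]\subset(0,\infty)$. Also $1\le s\le p^{1-c_2}$ for a fixed $c_2>0$, $\log(1+s_a)/\log p\to\alpha$, and $\theta<1$.

(D′) $\min(a,\rho)/(\sigma\sqrt{sL/n})\to\infty$ and $\max\Lambda\le c_1a/2$.

When $p/n\to0$, the last requirement keeps (1) in the convex range given by Proposition 1 of Wang et al. (2018). The requirement on $\rho$ is weaker than theirs.

**Theorem 3** *Suppose that* (A), (B), (C′) *and* (D′) *hold and $p/n\to0$.*

(i) *If $\alpha<1/V$ and $\theta<1-\sqrt\alpha$, then $P(\hat A=A)\to1$.*

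(ii) *If $\alpha>1/V$, then $P(\hat A=A)\to0$.*

*Remark 4* Let $\Sigma=I$, let all nonzero coefficients have magnitude $\rho$, and let $s=p^{\alpha_0}$ with $1/V<\alpha_0<1$. The cross-validated LASSO then fails. Within the range allowed by (D′), cross-validated EXP has a sharp threshold at

$$a^*=\frac{2\rho}{(\alpha_0-1/V)\log p}.$$

It is consistent for $a\le(1-\epsilon)a^*$ and inconsistent for $a\ge(1+\epsilon)a^*$.

For the LASSO, the positive result holds whether $p$ is smaller or larger than $n$.

**Theorem 4** *Suppose that $a=\infty$, that* (A), (B), (C′) *and* (D′) *hold, and that $s\log^2p=o(n)$. If $\alpha<1/V$ and $\theta<1-\sqrt\alpha$, then $P(\hat A=A)\to1$.*

In particular, when $s$ is bounded, the usual irrepresentable condition is enough for every fixed $V$.

## 5 Conclusion

Ordinary $V$-fold cross-validation can be consistent for variable selection, even for the LASSO. For independent Gaussian predictors we have determined when this happens and when the false discovery proportion vanishes. For the EXP family we have found how much concavity it takes.

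The results concern Gaussian designs, a fixed number of folds and a finite grid. They use the customary scaling of the loss by the sample size in (1), with no further standardization of the columns. We have not treated $\kappa\ge1$, the limiting FDP at $\Gamma=1$, or the nonconvex range of EXP.

## Appendix

By rescaling we take $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one. By (A) and the von Bahr–Esseen moment inequality, w.h.p. the mean of $\varepsilon_i^2$ over each fold is $1+O(n^{-c})$. We condition on such an $\varepsilon$ throughout.

We use Gaussian and Bernstein tail bounds, and the following standard facts.

* The singular values of a $k\times j$ standard Gaussian matrix lie in $\sqrt k\pm(\sqrt j+y)$ with probability at least $1-2e^{-y^2/2}$.
* If $U$ is uniform on the unit sphere of $R^k$ and $\|u\|\le1$, then $P(|u^{\mathrm T}U|>y/\sqrt k)\le2e^{-y^2/2}$.
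* For a design with a density, the LASSO solution is almost surely unique, with no more nonzero entries than observations (Tibshirani 2013). Its $L_1$ norm is nonincreasing in $\lambda$.

Theorem 1 rests on two lemmas. They are stated for the sample size $m$, and apply equally to $n$ with $\kappa/w$ in place of $\kappa$.

Put $N(t)=s+qT(t)$. Since $M_2'=-2M_1$, $M_1'=-T$ and $T=M_2+tM_1$,

$$D'=2(st-qM_1),\qquad D''=2N,\qquad N=D-tD'/2 .\tag{3}$$

Let $\phi$ be the standard normal density. As $t\to\infty$,

$$T\sim2\phi/t,\qquad M_1\sim T/t,\qquad M_2\sim2T/t^2,\qquad T(t+y)=T(t)\{1+O(t|y|)\}\ \text{ for }t|y|\le1.\tag{4}$$

Fix $\eta\in(0,1/2]$ with $(1+2\eta)^2\kappa<1$. Define $t_0$ by $N(t_0)=m$, and put $t_1=(1+\eta)t_*$ and $t_2=(1+2\eta)t_*$. On $[t_0,t_2]$ define the functions

$$\tau=(1-D/m)^{-1/2},\quad r=\tau\sqrt{D/m},\quad b=\tau(1-N/m),\quad \ell=tb,\quad G=b/\tau-b^2/2 .$$

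Then $\tau^2=1+r^2$. Since $N(t_*)=D(t_*)$, we also have $\ell(t_*)=\sqrt m\lambda_*$.

**Lemma 1** *Assume* (C). *Then*

$$2q\phi(t_*)\sim st_*^3,\qquad t_*^2\sim2\log(p/s),\qquad D(t_*)\sim qT(t_*)\sim st_*^2 .\tag{5}$$

*Also $t_0\to\infty$, and for large $n$ we have $t_0<t_*$ and the following on $[t_0,t_2]$.*

(a) $\tau\le C$, $r^2\ge s/m$ *and* $N\le CLD$.

(b) *$b$ and $\ell$ increase strictly from 0, and $\ell'\le CL$.*

(c) *$f=1/\tau$ is concave and $G'=f'\ell'$.*

*Proof* The equation $st_*=qM_1(t_*)$ and $q/s\to\infty$ force $t_*\to\infty$. Then (4) gives (5). Hence $N(t_*)/m\to\kappa<1$, so $t_0<t_*$. Also $T(t_0)\le m/q\to0$, so $t_0\to\infty$.

By (4), $D(t_0)\le s(1+t_*^2)+o(m)$ and $D(t_2)\sim st_2^2$. By convexity, $D/m\le1-c$ on $[t_0,t_2]$. Together with $D\ge s$ and $T\le Ct^2M_2$, this gives (a).

By (3), $b=f-tf'$ and

$$f''=-\frac N{mf}-\frac{D'^2}{4m^2f^3}\in[-C,0),$$

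because $N\le m$ and $|D'|=2|D-N|/t\le2m$. Thus $b'=-tf''>0$ and $\ell'=b+tb'\le CL$. Finally, $G'=b'(f-b)+bf'=f'\ell'$. □

**Lemma 2** *Assume* (C). *Let $X$ be an $m\times p$ standard Gaussian matrix, and let $e$ be a fixed vector with $\|e\|^2=m$. Let $\beta$ have support $A$, signs $\zeta$ and $\min_A|\beta_j|\ge C\sqrt{L/m}$ for a large enough $C$. Let $\hat h(\lambda)$ minimize*

$$F_\lambda(h)=\|e-Xh\|^2/(2m)+\lambda\psi(h),\qquad \psi(h)=\|\beta+h\|_1-\|\beta\|_1 .$$

*For each $t\in(t_0,t_2]$ and $\lambda=\ell(t)/\sqrt m$, the following hold with probability $1-O(p^{-2})$, uniformly in $t$.*

(a) $\big|\,\|\hat h(\lambda)\|/r(t)-1\big|\le s^{-1/5}$.

(b) *If $qT(t)\ge s$, then $\hat h(\lambda)$ has at least $\{1-O(1/L)\}qT(t)$ nonzero entries outside $A$.*

*Furthermore, w.h.p.:*

(c) *$\|\hat h(\lambda)\|\ge(1+\eta/2)r(t_*)$ for all $\lambda\ge\ell(t_2)/\sqrt m$.*

*Proof* We write $\iota$ for any quantity that is $O(L^Cs^{-1/2})$ uniformly in $t$.

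*Step 1: Gaussian comparison.* Let $g\in R^p$ and $g'\in R^m$ be independent standard Gaussian vectors. Take compact ranges for $h$ and $u$ and a continuous function $\Psi$, and put

$$\Phi=\min_h\max_u\{u^{\mathrm T}Xh+\Psi(h,u)\},\qquad \Phi^\circ=\min_h\max_u\{\|h\|g'^{\mathrm T}u+\|u\|g^{\mathrm T}h+\Psi(h,u)\}.$$

Thrampoulidis et al. (2015) show that $P(\Phi<y)\le2P(\Phi^\circ\le y)$. If the ranges are convex and $\Psi$ is convex–concave, then also $P(\Phi>y)\le2P(\Phi^\circ\ge y)$.

Write $\|e-Xh\|^2/(2m)=\max_u\{u^{\mathrm T}(e-Xh)/\sqrt m-\|u\|^2/2\}$. Restrict $u$ to a ball and let its radius tend to infinity. The two inequalities then compare the minimum of $F_\lambda$ with that of

$$F^\circ(h)=\tfrac12Y(h)_+^2+\lambda\psi(h),\qquad Y(h)=\frac{\big\|e-\|h\|g'\big\|-g^{\mathrm T}h}{\sqrt m}.$$

The first applies on any compact set, and the second on the ball $\mathcal B=\{\|h\|\le2r\}$.

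*Step 2: concentration.* Put $\tilde g_A=g_A-t\zeta$, and $\tilde g_j=\operatorname{sign}(g_j)(|g_j|-t)_+$ for $j\notin A$. Then $E\|\tilde g\|^2=D$ and $Eg^{\mathrm T}\tilde g=N$.

For $j\notin A$, the $k$th moments of $\tilde g_j^2$ and $g_j\tilde g_j$ are at most $T(t)k!(CL)^k$. By Bernstein's inequality, these coordinates contribute deviations of at most $CL^2\sqrt N$. The coordinates in $A$ contribute at most $CL\sqrt s$. By Lemma 1(a), with probability $1-O(p^{-2})$,

$$\|\tilde g\|^2=D(1+\iota),\qquad g^{\mathrm T}\tilde g=N(1+\iota),\qquad\|g_A\|_\infty\le3\sqrt L .$$

With the same probability, $e^{\mathrm T}g'$ and $\|g'\|^2-m$ are $O(\sqrt{mL})$. Since $s/m\le r^2\le C$, this gives

$$\big\|e-\|h\|g'\big\|/\sqrt m=\sqrt{1+\|h\|^2}+r^2\iota\quad\text{uniformly on }\mathcal B .$$

Steps 3 and 4 take place on these events.

*Step 3: lower bound.* We have $Y_+^2/2\ge bY-b^2/2$ and $\lambda=bt/\sqrt m$. Also $\psi(h)\ge\zeta^{\mathrm T}h_A+\|h_{A^c}\|_1$, so $g^{\mathrm T}h-t\psi(h)\le\tilde g^{\mathrm T}h$. Finally, $\|\tilde g\|/\sqrt m=(r/\tau)(1+\iota)$, and

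$$\sqrt{1+y^2}-yr/\tau\ge1/\tau+c(y-r)^2\quad\text{for }0\le y\le2r .$$

Combining these, for all $h\in\mathcal B$,

$$F^\circ(h)\ge G+b\left\{c(\|h\|-r)^2+\frac{\|\tilde g\|\|h\|-\tilde g^{\mathrm T}h}{\sqrt m}-r^2\iota\right\}.\tag{6}$$

*Step 4: upper bound.* Take $h=\vartheta\tau\tilde g/\sqrt m\in\mathcal B$ with $1\le\vartheta\le3/2$. The signs of $\beta_A+h_A$ are $\zeta$, so $t\psi(h)=(g-\tilde g)^{\mathrm T}h$. Using $\tau(N-D)/m=1/\tau-b$ and $N/m\le CLr^2$, we obtain

$$\lambda\psi(h)=b\{\vartheta(1/\tau-b)+r^2\iota\},\qquad Y(h)=\sqrt{1+\vartheta^2r^2}-\vartheta\tau N/m+r^2\iota .$$

If $b\ge1/L$, take $\vartheta=1$. Then $Y(h)=b+r^2\iota$ and $F^\circ(h)\le G+br^2\iota$.

If $b<1/L$, then $N\ge m/2$, so $r^2\ge c/L$. The main term of $Y(h)$ equals $b$ at $\vartheta=1$, where its derivative is $b-1/\tau\le-c$. Some $\vartheta=1+\iota$ therefore gives $Y(h)\le b$, and again $F^\circ(h)\le G+br^2\iota$.

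*Step 5: parts (a) and (b).* By Steps 1–4, with probability $1-O(p^{-2})$,

$$\min_{\mathcal B}F_\lambda=G+br^2\iota .\tag{7}$$

By (6) and Step 1, the minimum over $\{h\in\mathcal B:|\|h\|-r|\ge rs^{-1/5}\}$ is at least $G+cbr^2s^{-2/5}$, which is larger. This set contains the boundary of $\mathcal B$. By convexity, $\hat h(\lambda)$ lies in $\mathcal B$ and satisfies (a).

Now let $qT(t)\ge s$. By (4) and binomial concentration, with probability $1-O(p^{-2})$ at least $(1-C/L)qT(t)$ indices $j\notin A$ have $|\tilde g_j|>1/(tL)$. Suppose $h$ has at most $(1-2C/L)qT(t)$ nonzero entries outside $A$. The part of $\tilde g$ off the support of $h$ then has squared norm at least $cqT(t)L^{-4}\ge cDL^{-5}$. Hence $\tilde g^{\mathrm T}h\le(1-cL^{-5})\|\tilde g\|\|h\|$.

Considering $\|h\|\ge r/2$ and $\|h\|<r/2$ separately, (6) gives $F^\circ\ge G+cbr^2L^{-5}$ on the compact set of such $h\in\mathcal B$. Step 1 and (7) yield (b).

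*Step 6: part (c).* Put $\lambda_i=\ell(t_i)/\sqrt m$ for $i=1,2$. Then $\lambda_2-\lambda_1\ge c\sqrt{L/m}$ and $r(t_i)^2\le CsL/m$. For $\lambda\ge\lambda_2$, (7) and Lemma 1(c) give

$$\psi(\hat h(\lambda))\le\psi(\hat h(\lambda_2))\le\frac{\min F_{\lambda_2}-\min F_{\lambda_1}}{\lambda_2-\lambda_1}\le\sqrt m f'(t_1)+o(s\sqrt{L/m}).$$

Since $M_1(t_1)/M_1(t_*)\to0$, we have $D'(t_1)\sim2st_1$. The right side is therefore $-\{1+o(1)\}\tau(t_1)st_1/\sqrt m$. As $\psi(h)\ge-\sqrt s\|h\|$ and $\tau(t_1)\ge\tau(t_*)$, part (c) follows from (5). □

*Proof of Theorem 1* Let $d=\max(\delta_n,L^{-2})$ and $h_v(\lambda)=\hat\beta_{-v}(\lambda)-\beta^*$. Choose grid points $\lambda^+\in\lambda_*[e^d,e^{2d}]$ and $\lambda^-\in\lambda_*[e^{-2d},e^{-d}]$. For $\lambda\in\Lambda$ with $|\log(\lambda/\lambda_*)|\ge3d$, let $\lambda'$ be the one of $\lambda^\pm$ on the same side of $\lambda_*$ as $\lambda$. We claim that w.h.p., for all such $\lambda$ and all $v$,

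$$\|h_v(\lambda)\|^2\ge(1+L^{-7})\|h_v(\lambda')\|^2\ge cs/n .\tag{8}$$

Let $\sigma_v=1+O(p^{-c})$ be the root mean square of the training errors. Divide the response, $\beta^*$ and $\lambda$ by $\sigma_v$, and apply Lemma 2 with a union bound over $\Lambda$.

Define $t'$ by $\ell(t')=\sqrt m\lambda'/\sigma_v$. Because $b$ is increasing,

$$|\log(t'/t_*)|\le|\log\{\ell(t')/\ell(t_*)\}|=O(d).\tag{9}$$

Thus $t'-t_*=o(1/t_*)$ and $D(t')\sim D(t_*)$. If $\sqrt m\lambda/\sigma_v>\ell(t_2)$, then (8) follows from Lemma 2(a) and (c).

Otherwise, define $t$ by $\ell(t)=\sqrt m\lambda/\sigma_v$. Then $t'$ lies between $t_*$ and $t$, and $|t-t'|\ge cL^{-5/2}$ by Lemma 1(b). Since $D''\ge2s$,

$$D(t)\ge D(t')+s(t-t')^2\ge(1+cL^{-6})D(t').$$

As $r^2=D/(m-D)$, Lemma 2(a) gives (8).

The rows in $I_v$ are independent of $h_v(\lambda)$. Hence w.h.p., for all $v$ and $\lambda\in\Lambda$,

$$\sum_{i\in I_v}\{(\varepsilon_i-x_i^{\mathrm T}h_v)^2-\varepsilon_i^2\}=\frac nV\,h_v^{\mathrm T}\Sigma h_v+O\{\sqrt{nL}\,(\|h_v\|+\|h_v\|^2)\}.\tag{10}$$

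For the vectors in (8), the relative error in (10) is $O(\sqrt{L/s})=o(L^{-7})$. Therefore $\mathrm{CV}(\lambda)>\mathrm{CV}(\lambda')$, and w.h.p. $\hat\lambda$ lies in

$$\Lambda_*=\Lambda\cap\lambda_*[e^{-3d},e^{3d}].$$

Since $d=o(1/L)$, the theorem follows. □

*Proof of Proposition 1* Apply the arguments for (8) and (9) to the full sample. W.h.p. the value of $t$ corresponding to $\lambda^{\rm opt}$ is $t_*+o(1/t_*)$. By (4) and (5), $qT(t)\sim2s\log(p/s)$. Lemma 2(b) and a union bound over $\Lambda$ complete the proof. □

*Proof of Theorem 2* Let $W=X_{A^c}$, with columns $W_j$, and let $H=X_A^{\mathrm T}X_A$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $X_A$. Put

$$u_0=\Pi\varepsilon,\qquad u_1=X_AH^{-1}\zeta,\qquad u(\lambda)=u_0+n\lambda u_1 .$$

The vectors $u_0$ and $u_1$ are orthogonal. The ratio $\|u_0\|^2/\|\varepsilon\|^2$ has a beta distribution, and $s/\|u_1\|^2$ is $\chi^2_{n-s+1}$. So w.h.p. $n\lambda_*/\|u(\lambda_*)\|=z\{1+O(p^{-c})\}$. Since $n\lambda_*^2\sim w(1-\kappa)t_*^2$ and $s\lambda_*^2\to\kappa(1-\kappa)$,

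$$z^2\sim\Gamma t_*^2\sim2(1-\alpha)\Gamma L .$$

This gives the second part of (2).

The variables $Z_j=W_j^{\mathrm T}u(\lambda_*)/\|u(\lambda_*)\|$ are iid $N(0,1)$. W.h.p. $\|Z\|_\infty\le C\sqrt L$ and $\|W^{\mathrm T}u_0\|_\infty\le Cn\lambda_*$. Therefore

$$W_j^{\mathrm T}u(\lambda)/(n\lambda)=Z_j/z+o(1/L)\quad\text{uniformly in }j\text{ and }\lambda\in\Lambda_* .\tag{11}$$

We also have, w.h.p.,

$$\|H^{-1}X_A^{\mathrm T}\varepsilon\|_\infty\le C\sqrt{L/n},\qquad\|nH^{-1}\zeta\|_\infty\le C.\tag{12}$$

Indeed, the first vector has a uniformly distributed direction and norm at most $C\sqrt{s/n}$. For the second, use $\|nH^{-1}-I\|\le C\sqrt{s/n}$. Its component orthogonal to $\zeta$ has norm at most $Cs/\sqrt n$ and a uniform direction in $\zeta^\perp$. The entries of that component are thus at most $C\sqrt{sL/n}\le C$.

*The witness.* For $J\subseteq A^c$ with $\Pi W_J$ of full column rank, let $\gamma$ minimize

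$$\tfrac12\|\Pi W_J\gamma\|^2-u(\lambda)^{\mathrm T}W_J\gamma+n\lambda\|\gamma\|_1,$$

and put $h_A=H^{-1}\{X_A^{\mathrm T}(\varepsilon-W_J\gamma)-n\lambda\zeta\}$. The vector $(\beta_A^*+h_A,\gamma,0)$ has residual $u(\lambda)-\Pi W_J\gamma$. By the optimality conditions, it equals $\hat\beta(\lambda)$ provided that

$$\|h_A\|_\infty<\rho,\qquad|W_j^{\mathrm T}\{u(\lambda)-\Pi W_J\gamma\}|\le n\lambda\quad\text{for }j\notin A\cup J.\tag{13}$$

*Formula (2) and part (i).* Take $J=\emptyset$. The first condition in (13) holds on $\Lambda_*$ by (12) and (D). The witness is then the unique minimizer among vectors supported in $A$, and its support is $A$. Hence, w.h.p., $\hat A=A$ if and only if $\|W^{\mathrm T}u(\hat\lambda)\|_\infty\le n\hat\lambda$.

By (11), this event lies between two events of the form $\|Z\|_\infty\le z\{1\pm o(1/L)\}$, up to probability $o(1)$. By (4), each has probability $[1-\{1+o(1)\}T(z)]^q=e^{-\nu}+o(1)$. This proves (2) and (i).

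*Part (ii).* Fix a small $\epsilon>0$, and put

$$J=\{j:|Z_j|>(1-\epsilon)z\},\qquad J'=\{j:|Z_j|>(1+\epsilon)z\}.$$

Their sizes are $p^{1-(1\mp\epsilon)^2(1-\alpha)\Gamma+o_P(1)}$. Since $\Gamma>1$, w.h.p. $|J|\le sp^{-c}$. A union bound over all sets of at most this size puts the eigenvalues of $W_J^{\mathrm T}\Pi W_J/n$ in $[1/2,2]$. Let $S$ be the support of $\gamma$. The stationarity equations on $S$ and (11) give

$$\|\gamma\|^2\le C|S|\lambda^2=o(1).\tag{14}$$

Let $P_0$ be the projection onto $\operatorname{span}(u_0,u_1)$. W.h.p. $\max_j\|P_0W_j\|\le C\sqrt L$. Condition on $X_A$ and $P_0W$, which determine $J$, and then on $\Pi W_J$, which determines $\gamma$ for every $\lambda$. The remaining components of $W$ are still independent standard Gaussian.

A union bound over $j\notin A\cup J$ and $\lambda\in\Lambda_*$ gives

$$|W_j^{\mathrm T}\Pi W_J\gamma|\le C\sqrt L\,\|\Pi W_J\gamma\|=o(n\lambda).$$

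With (11), this is the second condition in (13).

Next let $k_i$ be the $i$th column of $X_AH^{-1}$. Then $\|k_i\|\le C/\sqrt n$, and by (12),

$$\|P_0k_i\|=|(H^{-1}\zeta)_i|/\|u_1\|\le C/\sqrt{ns}.$$

The vector $(I-P_0)k_i$ is orthogonal to the ranges of both $P_0$ and $\Pi$. Another union bound gives

$$|k_i^{\mathrm T}W_J\gamma|\le C\sqrt L\,\big(\|P_0k_i\|\sqrt{|J|}+\|k_i\|\big)\|\gamma\|=o(\sqrt{L/n}).$$

With (12) and (D), this is the first condition in (13). So $\hat\beta(\lambda)$ has support $A\cup S$ for every $\lambda\in\Lambda_*$.

For $j\in J'$, optimality and (11) force $|W_j^{\mathrm T}\Pi W_J\gamma|\ge\epsilon n\lambda/2$. Summing squares and using (14) gives $|S|\ge c\epsilon^2|J'|$. Thus $c\epsilon^2|J'|\le\mathrm{FP}\le|J|$. Letting $\epsilon\to0$ gives the exponent, which is less than $\alpha$.

*Part (iii).* The inequality $\Gamma<1$ is equivalent to $(1-\kappa)(w-\kappa)<1$. It forces $\kappa>0$, so $n\asymp sL$. We now use Lemmas 1 and 2 with sample size $n$.

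For fixed $y\in(0,1)$, let $t(y)$ solve $N(t)=yn$. By (4), $t(y)\sim t_*$ and $D(t(y))/n\to\kappa/w$. Hence

$$\ell(t(y))/t_*\to(1-y)(1-\kappa/w)^{-1/2}.$$

On the other hand, $\sqrt n\lambda/t_*\to\sqrt{w(1-\kappa)}$ uniformly on $\Lambda_*$. The two limits agree at $y_*=1-\sqrt{(1-\kappa)(w-\kappa)}$.

Since $N$ and $\ell$ are monotone, the value $t$ corresponding to $\lambda\in\Lambda_*$ satisfies $qT(t)\sim N(t)\sim y_*n$. Lemma 2(b) and a union bound give the lower bound on FP. As $s=o(n)$, $\mathrm{FDP}\to1$. □

*Proof of Corollary 1* Here $z^2=wt_*^2\{1+O(sL/n)\}=wt_*^2+o(1)$. By (5), $e^{-t_*^2/2}\sim\sqrt{\pi/2}\,st_*^3/p$. Substitute these into $\nu\sim2p\phi(z)/z$ and use $1/w=1-1/V$. □

*Proof of Theorem 3* Choose $R_n$ with $\sqrt{sL/n}\ll R_n\ll\min(a,\rho)$. All statements below hold w.h.p., uniformly over $\Lambda$.

*Step 1: the fit restricted to $A$.* Consider a training sample or the full sample, of size $k$. Let $X$, $\varepsilon$, $H$ and $\Pi$ refer to it, and put $\hat\Sigma=X^{\mathrm T}X/k$. Since $\|\hat\Sigma-\Sigma\|=o(1)$ and $\lambda/a\le c_1/2$, the objective is strongly convex with modulus $c_1/4$.

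Write $X_{A^c}=X_A\Sigma_{A,A}^{-1}\Sigma_{A,A^c}+W$. The matrix $W$ is independent of $X_A$, with $N(0,\Omega)$ rows and $\Omega_{jj}\le1$. Put $Z=W^{\mathrm T}\Pi\varepsilon/\|\Pi\varepsilon\|\sim N(0,\Omega)$.

We have $\sum_j(1-\Omega_{jj})\le Cs$ and $\|\mu\|^2\le Cs_a$. So there is a nonrandom set $\mathcal G\subseteq A^c$ of at least $p/2$ indices on which $\Omega_{jj}\to1$ and $\mu_j\to0$ uniformly. Let $K(y)$ count the indices with $|Z_j|>y\sqrt{2L}$, either in $A^c$ or in $\mathcal G$. In both cases,

$$1+K(y)=p^{(1-y^2)_++o(1)}\quad\text{uniformly in }y\ge0.\tag{15}$$

For fixed $y$, this follows from Markov's and Chebyshev's inequalities and the bound $\operatorname{Var}K(y)\le C\,EK(y)$. That bound follows from the Hermite expansion, since entrywise powers of a correlation matrix have operator norm no larger than the matrix itself. Monotonicity in $y$ gives the uniformity.

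Let $\tilde\beta$ be the least squares fit on $A$, and put $\xi=\tilde\beta-\beta^*$ and $g=\hat\Sigma_{A,A}^{-1}\Sigma_{A,A}\xi_A$. Given $H$, the matrix $X_AH^{-1/2}$ is a uniformly distributed orthonormal frame. Hence

$$\|\xi\|_\infty+\|g\|_\infty\le C\sqrt{L/n},\qquad|g^{\mathrm T}\omega|\le C\sqrt{s_aL/n}.\tag{16}$$

If $\|\beta-\beta^*\|\le CR_n$, then $\beta_A$ has signs $\zeta$. The gradient of the penalty on $A$ is then $\lambda(\omega+\Delta)$, where $|\Delta_j|\le2|\omega_j||\beta_j-\beta_j^*|/a$. Thus

$$\|\Delta\|=o(1),\qquad\|\Delta\|_1=o(\sqrt{s_a}).\tag{17}$$

Suppose $\lambda\sqrt{s_a}\le R_n$, and let $\beta^\circ$ minimize the objective among vectors supported in $A$. Strong convexity gives $\|\beta^\circ-\beta^*\|\le CR_n$. So $\beta^\circ$ has support $A$, and

$$\beta_A^\circ-\tilde\beta_A=-\lambda\hat\Sigma_{A,A}^{-1}(\omega+\Delta).\tag{18}$$

Also $\|W^{\mathrm T}X_AH^{-1}\omega\|_\infty\le C\sqrt{s_aL/n}=o(1)$. Writing $X_j$ for the $j$th column of $X$, we obtain, uniformly in $j\notin A$,

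$$U_j:=X_j^{\mathrm T}(\mathbf y-X\beta^\circ)/k=\{1+o(1)\}Z_j/\sqrt k+\lambda\{\mu_j+o(1)\}.\tag{19}$$

The unrestricted minimizer has support $A$ if and only if $\|U\|_\infty\le\lambda$.

*Step 2: the CV curve.* In a training sample, put

$$h=\hat\beta_{-v}(\lambda)-\tilde\beta,\qquad \mathcal E_v=n\,h^{\mathrm T}\Sigma h,\qquad\bar\lambda=\lambda\sqrt{m/(2L)}.$$

Let $k_0$ be the number of nonzero entries of $h_{A^c}$. For $j\notin A$, the quantity $|X_j^{\mathrm T}\Pi\varepsilon/m-(\hat\Sigma h)_j|$ is at most $\lambda$. If $h_j\neq0$, it is also at least $\lambda-C|h_j|$. For fixed $\epsilon>0$, it follows that

$$\mathcal E_v\ge c\epsilon^2L\,K(\bar\lambda+\epsilon),\qquad k_0\le K((\bar\lambda-\epsilon)_+)+C\mathcal E_v/(\epsilon^2L).$$

Letting $\epsilon\to0$ slowly and using (15),

$$1+\mathcal E_v\ge p^{(1-\bar\lambda^2)_+-o(1)},\qquad k_0\le p^{o(1)}(1+\mathcal E_v).\tag{20}$$

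We next show that

$$n|\xi^{\mathrm T}\Sigma h|\le o(1+\mathcal E_v)+C\sqrt{L\mathcal E_v}.\tag{21}$$

If $\|h\|\ge R_n$, this follows from (16) and the Cauchy–Schwarz inequality. Otherwise, stationarity on $A$ reads

$$(\hat\Sigma h)_A=-\lambda(\omega+\Delta),\qquad\text{so that}\quad\lambda\sqrt{s_a}\le C\|h\|.\tag{22}$$

Inserting the decomposition of $X_{A^c}$ into (22) gives

$$\xi^{\mathrm T}\Sigma h=-\lambda g^{\mathrm T}(\omega+\Delta)-g^{\mathrm T}X_A^{\mathrm T}Wh_{A^c}/m .$$

By (16), (17) and (22), the first term has absolute value at most $C\sqrt{L/n}\,\|h\|$. Since $W$ is independent of $X_Ag$, we have $\|W^{\mathrm T}X_Ag\|_\infty\le CL\sqrt s$. So $n$ times the second term is at most $CL\sqrt{s/n}\sqrt{k_0\mathcal E_v}$ in absolute value. This is $o(1+\mathcal E_v)$ by (20) and $s/n\le p^{-c_2}$, which proves (21).

Let $\mathrm{CV}_0$ be the CV error of $\tilde\beta$. As in (10), fold $v$ contributes

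$$\frac nV(h^{\mathrm T}\Sigma h+2\xi^{\mathrm T}\Sigma h)+O\{\sqrt{nL}\,(\|h\|+\|h\|^2)\}$$

to $\mathrm{CV}(\lambda)-\mathrm{CV}_0$. Therefore

$$\mathrm{CV}(\lambda)-\mathrm{CV}_0=\frac1V\sum_v\left\{\mathcal E_v+o(1+\mathcal E_v)+O(\sqrt{L\mathcal E_v})\right\}.\tag{23}$$

Take a grid point with $\bar\lambda\to2/(1-\theta)$. By (19), every training fit there equals $\beta^\circ$, and $\mathcal E_v\le Cs_aL$ by (18). Then (23) shows that $\mathcal E_v\le C(1+s_a)L$ at $\hat\lambda$, for all $v$. By (20) and (22),

$$\hat\lambda\ge\{\sqrt{1-\alpha}-o(1)\}\sqrt{2L/m},\qquad\hat\lambda\sqrt{s_a}\le R_n .\tag{24}$$

*Step 3: part (i).* Since $w(1-\alpha)>1$, (24) gives $\sqrt n\hat\lambda\ge(1+c)\sqrt{2L}$. Apply (19) to the full sample, and fix a small $\epsilon>0$.

If $|\mu_j|\le\epsilon$, then $|U_j|<\hat\lambda$ because $\|Z\|_\infty\le\{1+o(1)\}\sqrt{2L}$. There are at most $Cs_a/\epsilon^2$ other indices, and on these $|Z_j|\le\{\sqrt\alpha+o(1)\}\sqrt{2L}$. As $\sqrt\alpha<1-\theta$, they also satisfy $|U_j|<\hat\lambda$. Hence $\hat A=A$.

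*Step 4: part (ii).* Fix $y$ with $\sqrt{1-\alpha}<y<w^{-1/2}$, and take a grid point $\lambda_1\sim y\sqrt{2L/m}$. Choose $\epsilon>0$ with $(1-2\epsilon)y>\sqrt{1-\alpha}$. Consider a training sample at $\lambda_1$.

By (15) and (19), at most $s_ap^{-c}$ indices with $|\mu_j|\le\epsilon$ have $|U_j|>\lambda_1$. Each exceeds $\lambda_1$ by at most $C\sqrt{L/n}$. For the $O(s_a)$ other indices, $\theta<1$ gives $(|U_j|-\lambda_1)_+\le2|Z_j|/\sqrt m$, and the sum of their $Z_j^2$ is $O_P(s_a)$. By strong convexity,

$$\|\hat\beta_{-v}(\lambda_1)-\beta^\circ\|^2\le C\sum_{j\notin A}(|U_j|-\lambda_1)_+^2=o(s_aL/n).$$

With (18), this gives $\mathcal E_v\sim n\lambda_1^2\,\omega^{\mathrm T}\Sigma_{A,A}^{-1}\omega$ at $\lambda_1$.

At $\hat\lambda$, use (22) and the inequality $h^{\mathrm T}\hat\Sigma h\ge(\hat\Sigma h)_A^{\mathrm T}\hat\Sigma_{A,A}^{-1}(\hat\Sigma h)_A$. They give

$$\mathcal E_v\ge\{1-o(1)\}\,n\hat\lambda^2\,\omega^{\mathrm T}\Sigma_{A,A}^{-1}\omega .$$

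Both values of $\mathcal E_v$ are of order $s_aL\gg L$, so (23) implies $\hat\lambda\le\{1+o(1)\}\lambda_1$. Thus $\sqrt n\hat\lambda\le(1-c)\sqrt{2L}$. By (15) and (19) for the full sample, some $j\in\mathcal G$ has $|U_j|>\hat\lambda$. Hence $\hat A\ne A$. □

*Proof of Theorem 4* Now $\Delta=0$, $s_a=s$ and the objective is convex. Step 1 above then needs only $\|\hat\Sigma_{A,A}-\Sigma_{A,A}\|=o(1)$ and $sL=o(n)$, so it remains valid, for all $\lambda\le R_n/\sqrt s$. By Step 3, it suffices to prove (24).

Comparing with a grid point with $\bar\lambda\to2/(1-\theta)$, and using (10), (16), (18) and (19), we get

$$\|\hat\beta_{-v}(\hat\lambda)-\beta^*\|^2\le CsL/n\quad\text{for all }v.\tag{25}$$

At $\lambda_2=R_n/\sqrt s$, the training fit equals $\beta^\circ$ by (19). By (16) and (18), $\|\beta^*\|_1-\|\beta^\circ\|_1\ge c\lambda_2s$. Since the $L_1$ norm is nonincreasing in $\lambda$, every $\lambda\ge\lambda_2$ has $\|\hat\beta_{-v}(\lambda)-\beta^*\|\ge cR_n$. With (25), this gives the second part of (24).

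Now suppose $\bar\lambda\le\sqrt{1-\alpha}-2\epsilon$ for a fixed $\epsilon>0$. By (15), there is a set $J$ of $\lfloor\min(p^{\alpha+c},n/L)\rfloor$ indices with $|Z_j|>(\sqrt{1-\alpha}-\epsilon)\sqrt{2L}$. A union bound gives $\|X_S\|^2\le C(n+|S|L)$ for all index sets $S$.

The vector $h=\hat\beta_{-v}(\lambda)-\tilde\beta$ has at most $m+s$ nonzero entries. The optimality conditions on $J$ therefore give

$$c\epsilon^2|J|L/n\le\|X_J^{\mathrm T}Xh\|^2/m^2\le CL\|h\|^2 .$$

Hence $n\|h\|^2\ge c\epsilon^2|J|\gg sL$. By (16) and (25), such a $\lambda$ cannot be $\hat\lambda$. This proves the first part of (24). □
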